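# A Necessary and Sufficient Condition for Aggregation on Face-Closed Preference Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which face-closed domains of weak preferences, that is, which subcomplexes of the preference complex, admit a unanimous, anonymous, and face-monotonic social welfare function. Contractibility of the connected components is known to be necessary. We prove that on these domains it is the only global obstruction. Such a function exists for $m\ge2$ agents if and only if the components are contractible, the domain is a flag complex, and a local voting problem on certain faces, which we call reversible, has an anonymous solution. Consequently, a function exists for every number of agents if and only if one exists for some even number, and in this case the local condition says that no edge is reversible. This criterion, and existence for any fixed $m$, can be tested in time polynomial in the size of the domain. We also give an explicit criterion when anonymity is weakened to transitive symmetry and the number of agents is left free. Odd populations behave differently: we construct a domain that admits an anonymous function for seven agents and for no other $m\ge2$. Finally, the single-peaked domain on four alternatives admits one exactly for odd $m$, and on five or more alternatives it admits none.

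## 1 Introduction

Topological social choice asks how the shape of a space of preferences limits the ways a society can aggregate them. Chichilnisky (1980) showed that continuity, unanimity, and anonymity are incompatible on a sphere of preferences. Chichilnisky and Heal (1983) and Weinberger (2004) turned this into a characterization: a finite CW complex carries such an aggregation map, for one number $m\ge2$ of agents or equivalently for all, exactly when its connected components are contractible. Fang (2026) brought the question to weak preferences over finitely many alternatives. There each preference is a simplex of the *preference complex*, and continuity is replaced by *face-monotonicity*, which requires the social preference to coarsen or stay the same when individual preferences coarsen. Fang proved that contractibility remains necessary. Two questions were left open: whether it is sufficient, and whether the single-peaked domain can be aggregated with more than three alternatives.

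This paper gives a necessary and sufficient condition for all *face-closed* domains, those that contain every nontrivial coarsening of their members. They are exactly the subcomplexes of the preference complex. On a finite polyhedron, points that are close together can always be averaged, so continuous aggregation has no local obstruction. In the finite setting there are two. First, the domain must be a flag complex. Second, face-monotonicity transmits the power of a coalition from one edge of the complex to another, and it may carry an edge back to itself with its ends exchanged. We call such an edge *reversible*. A *selection* is a consistent way to decide votes among the vertices of a face all of whose edges are reversible. Our main theorem says that contractibility is enough once these two local obstructions vanish.

**Theorem 3.7.** *Let $P$ be a face-closed domain, let $m\ge2$, and let $\Gamma$ be a transitive group of permutations of the $m$ agents. There exists a unanimous, face-monotonic, $\Gamma$-invariant social welfare function $F\colon P^m\to P$ if and only if*

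1. *every connected component of $|\Delta(P)|$ is contractible;*
2. *$P$ is flag;*
3. *the graph of $P$ has a $\Gamma$-invariant selection.*

Anonymity is the case in which $\Gamma$ contains all permutations. It forces majority voting on every reversible edge, which gives the following finite counterpart of the Chichilnisky–Heal theorem.

**Theorem 4.1.** *For a face-closed domain $P$, the following are equivalent.*

1. *For every $m\ge2$, there is a unanimous, anonymous, and face-monotonic social welfare function on $P$.*
2. *There is such a function for some even $m$.*
3. *$P$ is flag, has no reversible edge, and every component of $|\Delta(P)|$ is contractible.*

Theorem 4.2 gives a similarly explicit criterion for the existence, for some $m$, of a function with transitive symmetry. For anonymous functions and a given odd $m$, condition 3 of Theorem 3.7 remains a finite constraint problem. We solve it in polynomial time for each fixed $m$, and we show that its answer can depend on the arithmetic of $m$. We make no claim about domains that are not face-closed.

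The closest earlier work outside social choice concerns graph homomorphisms. Larose and Zádori (2005) proved a general necessary condition for posets, which we use; see also Meyer and Opršal (2024). Our local rules are the polymorphisms of the list homomorphism problem with cliques as lists. That problem was considered by Kisfaludi-Bak et al. (2022), and its chordal case is covered by Feder and Hell (1998). Reversible edges adapt the invertible pairs of Feder et al. (2012), and our Condorcet triangles adapt the permutable triples of Hell and Rafiey (2011). In judgment aggregation, Nehring and Puppe (2010) found a related contrast between odd and even populations under an independence axiom. The main new step here is the passage from local to global. We show that a contractible flag domain with a transitively invariant selection can be peeled down to a Helly graph. The last step of that argument uses a theorem of Chalopin et al. (2020).

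Section 2 translates social welfare functions into maps on a graph and introduces reversible edges. Section 3 proves the main theorem. Section 4 derives the explicit criteria and studies the dependence on the number of agents. Finally, Section 5 treats single-crossing and single-peaked domains.

## 2 Face-Closed Domains and Reversible Edges

In this section, we first reduce aggregation on a face-closed domain to a problem about its graph. We then describe the restrictions that this problem places on winning coalitions.

Let $\mathcal A$ be a set of $n$ alternatives and $\mathcal N=\{1,\dots,m\}$ the set of agents. A *cut* is a nonempty proper subset of $\mathcal A$. We identify the weak preference with indifference classes $B_1\succ\cdots\succ B_k$ with its chain of cuts
$$\{B_1,\ B_1\cup B_2,\ \dots,\ B_1\cup\cdots\cup B_{k-1}\}.$$
Merging two adjacent classes deletes one cut, so the face order is inclusion. Total indifference is the empty chain. Following Fang (2026), we exclude it from every domain.

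**Definition 2.1.** A nonempty domain $P$ is *face-closed* if every nonempty subset of a member of $P$ belongs to $P$. Its *graph* $G$ has as vertex set $V$ the cuts that occur in $P$, and as edges the two-element members of $P$. The domain is *flag* if every clique of $G$ belongs to $P$.

Cliques are always nonempty. A face-closed domain is a simplicial complex, and its order complex $\Delta(P)$ is its barycentric subdivision, so the two have homeomorphic realizations. Every finite simplicial complex occurs as a face-closed domain: label its vertices by the cuts of one strict preference.

**Definition 2.2.** A *rule* is a map $F\colon P^m\to P$ that is *unanimous*, meaning $F(A,\dots,A)=A$, and *face-monotonic*, meaning $F(A'_1,\dots,A'_m)\subseteq F(A_1,\dots,A_m)$ whenever $A'_i\subseteq A_i$ for all $i$. Given a group $\Gamma$ of permutations of $\mathcal N$, a map on profiles is *$\Gamma$-invariant* if permuting the agents by an element of $\Gamma$ does not change its value. It is *anonymous* if it is invariant under all permutations, and *equitable* if it is invariant under some transitive group.

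The term equitable is from Bartholdi et al. (2021).

The next notions make sense in any finite graph. Write $u\simeq v$ if $u$ and $v$ are equal or adjacent, and put $N[v]=\{u\mid u\simeq v\}$. For profiles $x,y\in V^m$, write $x\simeq y$ if $x_i\simeq y_i$ for every $i$. The *support* of $x$ is $[x]=\{x_1,\dots,x_m\}$, and $x$ is a *clique profile* if $[x]$ is a clique. We fix a linear order on $V$, and "the first vertex" of a set refers to this order.

**Definition 2.3.** A map $f$ from a subset of $V^m$ to $V$ is *admissible* if

- $f(x)\simeq f(y)$ whenever $x\simeq y$, and
- $f(x)\in[x]$ whenever $x$ is a clique profile.

A *vertex rule* is an admissible map defined on all of $V^m$. A *local rule* is an admissible map defined on the clique profiles.

An *arc* is an ordered pair $(a,b)$ of adjacent vertices. For $C\subseteq\mathcal N$, let $x^C_{ab}$ be the profile in which the members of $C$ report $a$ and the others report $b$. The *winning coalitions* of $f$ on this arc are
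$$W(a,b)=\{C\subseteq\mathcal N\mid f(x^C_{ab})=a\}.$$

**Proposition 2.4.** *Let $m\ge2$ and let $\Gamma$ be transitive. A face-closed domain $P$ has a $\Gamma$-invariant rule if and only if $P$ is flag and its graph has a $\Gamma$-invariant vertex rule.*

*Proof.* Given a $\Gamma$-invariant rule $F$, let $f(x)$ be the first vertex of $F(\{x_1\},\dots,\{x_m\})$. Then $f$ is $\Gamma$-invariant, and
$$f(x)\in F(A_1,\dots,A_m)\quad\text{whenever } x_i\in A_i\text{ for all } i. \tag{2.1}$$
Taking $A_i=\{x_i,y_i\}$ shows that $f$ preserves $\simeq$. Taking $A_i=[x]$ shows that $f(x)\in[x]$ whenever $[x]\in P$. It remains to prove that $P$ is flag.

Suppose that $T$ is a minimal clique outside $P$. It contains three distinct vertices $a,b,c$. Put $W_1=W(a,b)$, $W_2=W(b,c)$, and $W_3=W(c,a)$. Each contains $\mathcal N$ and omits $\varnothing$.

Let $C_1,C_2,C_3$ be coalitions such that no agent belongs to all three or to none. In the profiles $x^{C_1}_{ab},x^{C_2}_{bc},x^{C_3}_{ca}$, agent $i$ uses at most two of $a,b,c$. These reports, together with $T\setminus\{a,b,c\}$, form a member $A_i$ of $P$. By (2.1), $F(A_1,\dots,A_m)$ contains the three outcomes and $T\setminus\{a,b,c\}$. It cannot contain $T$. Hence the three statements $C_j\in W_j$ are neither all true nor all false.

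Take two of the coalitions to be $C$ and its complement $C^c$, and the third to be $\mathcal N$ or $\varnothing$. This shows, for $j\ne k$, that $C\in W_j$ if and only if $C^c\notin W_k$. So the three families equal a single family $W$, which contains exactly one of $C$ and $C^c$ for each $C$. The triple $C,D,(C\cap D)^c$ shows that $W$ is closed under intersection. The least member of $W$ is nonempty and $\Gamma$-invariant, so it is $\mathcal N$. Then neither $\{1\}$ nor its complement lies in $W$, a contradiction.

Conversely, let $P$ be flag and let $f$ be a $\Gamma$-invariant vertex rule. Define
$$F(A_1,\dots,A_m)=f(A_1\times\cdots\times A_m).$$
This set is a clique because $f$ preserves $\simeq$, so it belongs to $P$. The map $F$ is face-monotonic and $\Gamma$-invariant. It is unanimous because $f(A^m)\subseteq A$ and $f(a,\dots,a)=a$. ∎

**Definition 2.5.** An arc $(a,b)$ *forces* an arc $(c,d)$, written $(a,b)\to(c,d)$, if
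$$a\simeq c,\qquad b\simeq d,\qquad a\not\simeq d.$$
An edge $ab$ is *reversible* if $(a,b)$ and $(b,a)$ lie in the same strongly connected component of the forcing relation. A clique is *reversible* if all its edges are; this includes single vertices. A *selection* is an admissible map defined on the profiles whose support is a reversible clique.

Intuitively, a coalition that wins for $a$ against $b$ must also win for $c$ against $d$, since the outcome cannot jump from $a$ to $d$. The simplest instance is
$$(a,b)\to(b,c)\quad\text{whenever $b$ is adjacent to $a$ and $c$, and } a\not\simeq c. \tag{2.2}$$

We record three consequences of the definition.

- We have $(a,b)\to(c,d)$ if and only if $(d,c)\to(b,a)$. Reversing arcs therefore permutes the strong components. In particular, if $ab$ is reversible, then so is the edge of every arc in the component of $(a,b)$.
- If $(a,b)\to(c,d)$ and $b\not\simeq c$, then $a,b,d,c$ is an induced 4-cycle.
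- An edge that is reversible in an induced subgraph is reversible in $G$. Thus a selection of $G$ restricts to a selection of every induced subgraph.

**Lemma 2.6.**

1. *Every edge of an induced 4-cycle is reversible.*
2. *For any selection and any reversible edge $ab$, we have $W(a,b)=W(b,a)$. This family is closed under supersets and contains exactly one of $C$ and $C^c$ for each $C$.*
3. *If there is an anonymous selection and a reversible edge, then $m$ is odd and the selection is majority voting on that edge.*

*Proof.* For an induced cycle $a,b,c,d$, we have $(a,b)\to(d,c)\to(c,b)\to(b,a)$. The symmetric chain leads back, which proves part 1.

Let $(a,b)\to(c,d)$, with both edges reversible. Since $x^C_{ab}\simeq x^C_{cd}$ and $a\not\simeq d$, we get $W(a,b)\subseteq W(c,d)$. So $W$ is constant on the strong component of $(a,b)$, and $W(a,b)=W(b,a)$. By definition, $C\in W(a,b)$ if and only if $C^c\notin W(b,a)$.

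For closure under supersets, choose $(c,d)$ in the component of $(a,b)$ with $(a,b)\to(c,d)$. We may assume $b\simeq c$. Otherwise $a,b,d,c$ is an induced 4-cycle, and going around it by (2.2) shows that we can use $(b,d)$ in place of $(c,d)$. Now let $C\in W(a,b)$ and $D\supseteq C$. Then $x^C_{ab}\simeq x^D_{cd}$, so $D\in W(c,d)=W(a,b)$. This proves part 2.

Under anonymity, membership in $W(a,b)$ depends only on $|C|$, and part 3 follows. ∎

A *majority selection* is a three-agent selection $t$ such that $t(a,a,b)=t(a,b,a)=t(b,a,a)=a$ on every reversible edge. It need not be anonymous. We now identify the obstruction to its existence.

**Definition 2.7.** Consider the triples $(a,b,c)$ whose support is a reversible clique. The relation $ab|c$, read "$a$ and $b$ outvote $c$", is the smallest relation on these triples with the following properties.

- We have $aa|c$ for every reversible edge $ac$.
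- If $ab|c$ and $(a,b,c)\simeq(a',b',c')$, with $c'\not\simeq a$ and $c'\not\simeq b$, then $a'b'|c'$.

A *Condorcet triangle* is a triple with $ab|c$, $bc|a$, and $ca|b$.

The relation $ab|c$ is symmetric in $a$ and $b$, and it implies $c\notin\{a,b\}$.

**Proposition 2.8.** *For a finite graph, the following are equivalent.*

1. *There is an equitable selection for some $m\ge2$.*
2. *There is a majority selection.*
3. *There is no Condorcet triangle.*
4. *For every sufficiently large prime $m$, there is a selection invariant under cyclic shifts of the agents.*

*Proof.* We use the fact that compositions of selections are selections. Clearly 4 implies 1.

*1 implies 2.* Let $s$ be an equitable selection and $e$ a reversible edge. No single agent wins on $e$. Otherwise every single agent would win by transitivity, contrary to Lemma 2.6. Split a minimal winning coalition into nonempty parts $C_1,C_2$, and let $C_3$ be its complement. All three lose, so the union of any two wins. Giving a common report to each $C_j$ turns $s$ into a three-agent selection $t_e$ that is majority voting on $e$.

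Choose a three-agent selection $t$ that is majority voting on as many reversible edges as possible. Suppose it fails on $e$. By Lemma 2.6, it has a dictator on $e$. Then
$$t_e\bigl(t(u,v,w),\,t(v,w,u),\,t(w,u,v)\bigr)$$
is majority voting on $e$ and on every edge where $t$ was, a contradiction.

*2 implies 4.* Barto and Kozik (2012) proved that a finite idempotent Taylor algebra has a cyclic term of every prime arity greater than its size. In particular, this holds for a finite set with a majority operation. Apply it to the product of all reversible cliques, with the majority selection $t$ acting coordinatewise. We obtain a composition of copies of $t$ that is invariant under cyclic shifts on each reversible clique.

*2 implies 3.* By induction on Definition 2.7, if $ab|c$, then a majority selection does not choose $c$ at any rearrangement of $(a,b,c)$. At a Condorcet triangle it would have nothing to choose.

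*3 implies 2.* We follow the idea of Hell and Rafiey (2011). Say that position $i$ of a triple $x$ is outvoted if $x_jx_k|x_i$, where $j,k$ are the other positions. Let $t(x)$ be the entry in the least position that is not outvoted. Such a position exists by hypothesis, and $t$ is majority voting on reversible edges.

Let $x\simeq y$, with chosen positions $i$ and $j$, and suppose that $x_i\not\simeq y_j$. Then $i\neq j$, and we may assume $i<j$. With $k$ the remaining position, we have $y_jy_k|y_i$. If $x_i\not\simeq y_k$, then $x_jx_k|x_i$, contrary to the choice of $i$. If $x_i\simeq y_k$, then $(x_i,x_i,x_j)\simeq(y_i,y_k,y_j)$. Here $x_i\ne x_j$, because $x_j\simeq y_j$. It follows that $y_iy_k|y_j$, contrary to the choice of $j$. So $t$ is admissible. ∎

## 3 A Local-to-Global Condition for Social Aggregation

In this section, we build a rule from a selection in two stages. The first extends the selection to all clique profiles and works in every graph. The second passes to arbitrary profiles and uses contractibility.

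### 3.1 From Selections to Local Rules

We orient the edges that are not reversible by the method used for 2-satisfiability (Aspvall et al. 1979). Give the strong components of the forcing relation distinct numbers so that the number $\kappa$ never decreases along a forcing step. For an arc $(a,b)$, write
$$a\rhd b\quad\text{if}\quad\kappa(a,b)>\kappa(b,a).$$
Reversible edges receive no orientation, and every other edge receives exactly one. If $a\rhd b$ and $(a,b)\to(c,d)$, then
$$\kappa(c,d)\ge\kappa(a,b)>\kappa(b,a)\ge\kappa(d,c),$$
so $c\rhd d$.

Write $c\gg d$ if $(c,d)$ is forced by some arc $(a,b)$ with $a\rhd b$. Thus $c\gg d$ implies $c\rhd d$, and $\gg$ is asymmetric and preserved by forcing.

**Lemma 3.1.** *If $a\gg b$ and $c$ is adjacent to both $a$ and $b$, then $a\gg c$ or $c\gg b$. Consequently, on each clique, $\gg$ is the strict part of a weak order.*

*Proof.* Choose $(a',b')\to(a,b)$ with $a'\rhd b'$. The edge $ab$ is not reversible, so it lies on no induced 4-cycle, and therefore $b'\simeq a$.

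If $a'\simeq c$, then $(a',b')\to(c,b)$. If $a'\not\simeq c$ and $b'\simeq c$, then $(a',b')\to(a,c)$. In the remaining case, $b'\not\simeq c$ and $(a',b')\to(b',b)\to(a,c)$.

So $\gg$ is asymmetric and negatively transitive on each clique. ∎

The *top* of a clique is its best class in this weak order. No vertex of the clique beats a top vertex under $\gg$, and every top vertex beats every vertex of the clique outside the top.

**Proposition 3.2.** *There is a map $\rho$ from clique profiles to profiles with reversible support that commutes with permutations of the agents and has the following properties.*

1. *$[\rho(x)]\subseteq[x]$, and $\rho(x)=x$ if $[x]$ is reversible.*
2. *If $[x]=\{a,b\}$ and $a\rhd b$, then $\rho(x)=(a,\dots,a)$.*
3. *If $x\simeq y$, then $\rho(x)\simeq\rho(y)$.*

*Hence every $\Gamma$-invariant selection $s$ extends to the $\Gamma$-invariant local rule $s\circ\rho$.*

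*Proof.* We define $\rho$ in two steps.

*Step 1.* Let $T(x)$ be the top of $[x]$. Form $x^*$ by replacing every entry outside $T(x)$ with the first vertex of $T(x)$. Suppose $x\simeq y$. We check that $x_k^*\simeq y_k^*$ for each agent $k$. This is clear if neither entry changes.

Suppose that only $x_k$ changes, say to $x_i\in T(x)$, so that $x_i\gg x_k$. If $x_i\not\simeq y_k$, then $y_i\ne y_k$ and $(x_i,x_k)\to(y_i,y_k)$. This gives $y_i\gg y_k$, which is impossible because $y_k\in T(y)$. The case in which only $y_k$ changes is symmetric.

Suppose that both change. Write $u=x_k$, $v=y_k$, $a=x_k^*$, and $b=y_k^*$, so that $a\gg u$ and $b\gg v$. Assume $a\not\simeq b$, and choose $j$ with $y_j=b$. Then $x_j\ne a$. If $v\simeq a$, then $(b,v)\to(x_j,a)$, so $x_j\gg a$, contrary to $a\in T(x)$. Hence $v\not\simeq a$, and symmetrically $u\not\simeq b$. In particular $u\ne v$. Now (2.2) gives $(a,u)\to(u,v)$ and $(b,v)\to(v,u)$. So $u\gg v$ and $v\gg u$, a contradiction.

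*Step 2.* After Step 1, no support contains a pair related by $\gg$. As long as the support contains a pair $a\rhd b$, take the lexicographically first such pair and replace every entry $b$ with $a$. The support shrinks each time, and it ends as a reversible clique.

We claim that one such replacement in $x$ preserves $x\simeq y$, provided $[y]$ contains no pair related by $\gg$. Let $x_i=a$ and $x_k=b$. If $a\not\simeq y_k$, then $(a,b)\to(y_i,y_k)$, so $y_i\gg y_k$, which is excluded. This proves the claim. We can therefore carry out all replacements in $x$, and then all replacements in $y$, while keeping $x\simeq y$.

This proves property 3. All choices depend only on supports, so $\rho$ commutes with permutations. Properties 1 and 2 follow from the construction. ∎

### 3.2 From Local Rules to Vertex Rules

We give two ways to obtain a vertex rule from a local rule, and then show that together they cover every case we need.

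**Definition 3.3.** Let $G$ be connected and let $M$ be a nonempty proper subset of $V$. Let $Q$ be the set of vertices outside $M$ that have a neighbor in $M$. We call $M$ *pendant* if $Q$ is a clique and every vertex of $Q$ is adjacent to every vertex of $M$. A connected graph is *reduced* if it has no pendant set.

A vertex $v$ is *dominated* if $N[v]\subseteq N[u]$ for some $u\ne v$. Its link in the clique complex is then a cone, so deleting $v$ preserves the homotopy type. Every vertex of a pendant set $M$ is dominated by every vertex of $Q$. Hence $G$ and $G-M$ have homotopy equivalent clique complexes.

**Lemma 3.4.** *Let $M$ be pendant in $G$. If $G-M$ has a $\Gamma$-invariant vertex rule $g$, and the subgraph induced on $M$ has a $\Gamma$-invariant local rule $h$, then $G$ has a $\Gamma$-invariant vertex rule.*

*Proof.* Call a profile $x$ *internal* if $[x]$ is a clique contained in $M$. For such a profile, put $f(x)=h(x)$. For any other profile, let $u(x)$ be the first vertex of $[x]\cap Q$, or the first vertex of $Q$ if this intersection is empty. Form $\bar x$ by replacing all entries in $M$ with $u(x)$, and put $f(x)=g(\bar x)$. The map $f$ is $\Gamma$-invariant.

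A clique that meets both $M$ and its complement meets $Q$. So $[\bar x]\subseteq[x]$ for every clique profile that is not internal. It follows that $f(x)\in[x]$ for all clique profiles.

Let $x\simeq y$. If both are internal, then $f(x)\simeq f(y)$ because $h$ is admissible. If neither is, then $\bar x\simeq\bar y$, since $\bar x_i$ and $\bar y_i$ both lie in $Q$ whenever $x_i$ or $y_i$ lies in $M$. If only $x$ is internal, then $[y]\subseteq M\cup Q$ and $[\bar y]\subseteq Q$. So $f(y)\in Q$, and $f(y)$ is adjacent to $f(x)\in M$. ∎

A connected graph is a *Helly graph* if every family of pairwise intersecting balls in its path metric has a common vertex. Such graphs have a well-known extension property (see Hell and Rival 1987): a 1-Lipschitz map $\varphi$ into the graph, defined on a nonempty subset of a finite metric space with integer distances, extends to the whole space. To add a point $q$, choose a common vertex of the balls with centers $\varphi(p)$ and radii $d(p,q)$. These balls intersect pairwise by the triangle inequality.

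**Lemma 3.5.** *On a Helly graph, every $\Gamma$-invariant local rule $h$ extends to a $\Gamma$-invariant vertex rule.*

*Proof.* Give $V^m$ the metric $d(x,y)=\max_i d(x_i,y_i)$. We first show that $h$ is 1-Lipschitz. Let $x,y$ be clique profiles at distance $k\ge1$. Give $\mathcal N\times\{0,\dots,k\}$ the metric in which $(i,r)$ and $(j,r')$ are at distance $|r-r'|$ if $i=j$, and $|r-r'|+1$ otherwise. The assignment $(i,0)\mapsto x_i$, $(i,k)\mapsto y_i$ is 1-Lipschitz. Its extension gives clique profiles
$$x=z^0\simeq z^1\simeq\cdots\simeq z^k=y.$$
Hence $d(h(x),h(y))\le k$.

The orbit space $V^m/\Gamma$ has the metric $\min_{\gamma\in\Gamma}d(x,\gamma y)$, and $h$ is a 1-Lipschitz map on the orbits of clique profiles. Any 1-Lipschitz extension to all orbits is a $\Gamma$-invariant vertex rule. ∎

**Theorem 3.6.** *Let $G$ be a reduced graph whose clique complex is contractible. If $G$ has a majority selection, then $G$ is a Helly graph.*

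We prove this structure theorem in Appendix A. It gives our main result.

**Theorem 3.7.** *Let $P$ be a face-closed domain, let $m\ge2$, and let $\Gamma$ be a transitive group of permutations of the $m$ agents. There exists a unanimous, face-monotonic, $\Gamma$-invariant social welfare function $F\colon P^m\to P$ if and only if*

1. *every connected component of $|\Delta(P)|$ is contractible;*
2. *$P$ is flag;*
3. *the graph of $P$ has a $\Gamma$-invariant selection.*

*Proof.* Suppose that $F$ exists. Conditions 2 and 3 follow from Proposition 2.4, since a vertex rule restricts to a selection. For anonymous $F$, condition 1 is the theorem of Fang (2026). In general, transitivity gives
$$F(B,A,\dots,A)=F(A,B,A,\dots,A)=\cdots=F(A,\dots,A,B),$$
so $F$ is a Taylor operation. It restricts to each connected component $P'$ of $P$, because $(P')^m$ is connected and $F$ is unanimous. Larose and Zádori (2005, Theorem 3.2) proved that a finite connected poset with an order-preserving Taylor operation has trivial homotopy groups. Whitehead's theorem then gives condition 1.

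Conversely, assume the three conditions. By Proposition 2.4, it suffices to construct a $\Gamma$-invariant vertex rule on the graph $G$. We may treat each component of $G$ separately and send all profiles that meet several components to one fixed vertex. Indeed, if $x\simeq y$, then $x$ and $y$ meet the same components. So assume that $G$ is connected, and argue by induction on $|V|$.

Suppose that $G$ has a pendant set $M$. The clique complex of $G-M$ is contractible, and $G-M$ inherits a $\Gamma$-invariant selection. By induction it has a $\Gamma$-invariant vertex rule. The subgraph on $M$ also inherits such a selection, so it has a $\Gamma$-invariant local rule by Proposition 3.2. Lemma 3.4 now applies.

Suppose that $G$ is reduced. It has a majority selection by Proposition 2.8, so it is a Helly graph by Theorem 3.6. It has a $\Gamma$-invariant local rule by Proposition 3.2, and Lemma 3.5 applies. ∎

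## 4 Explicit Criteria and the Number of Agents

In this section, we make the local condition explicit in two cases and show that the resulting criteria can be tested efficiently. We then give examples in which existence depends on the arithmetic of $m$.

**Theorem 4.1.** *For a face-closed domain $P$, the following are equivalent.*

1. *For every $m\ge2$, there is a unanimous, anonymous, and face-monotonic social welfare function on $P$.*
2. *There is such a function for some even $m$.*
3. *$P$ is flag, has no reversible edge, and every component of $|\Delta(P)|$ is contractible.*

*Proof.* Statement 1 implies 2, and 2 implies 3 by Theorem 3.7 and Lemma 2.6. Under 3, the reversible cliques are single vertices. So $(a,\dots,a)\mapsto a$ is an anonymous selection for every $m$, and Theorem 3.7 gives 1. ∎

None of the three requirements can be dropped. The full domain on three alternatives is a hexagon, which fails only contractibility. The cone over a hollow triangle fails only flagness. The cone over a 4-cycle fails only the condition on reversible edges.

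If $P$ is flag, has contractible components, and has no reversible clique with three vertices, then it has an anonymous rule for every odd $m\ge3$. Majority voting is a selection in that case, because any two majorities share an agent. For equitable rules, Theorem 3.7 and Proposition 2.8 give an exact criterion.

**Theorem 4.2.** *A face-closed domain $P$ has an equitable rule for some $m\ge2$ if and only if $P$ is flag, has no Condorcet triangle, and every component of $|\Delta(P)|$ is contractible. In that case, it has an equitable rule for every sufficiently large prime $m$.*

Contractibility of a general finite complex is undecidable. The local conditions remove this difficulty.

**Proposition 4.3.** *Let a face-closed domain be given as a list of its preferences. The criteria of Theorems 4.1 and 4.2 can be tested in polynomial time. For each fixed $m\geq 2$, so can the existence of an anonymous rule for $m$ agents.*

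*Proof.* To test flagness, check that $A\cup\{v\}\in P$ whenever $A\in P$ and $v$ is adjacent to every vertex of $A$. Reversible edges and Condorcet triangles are found by reachability computations on pairs and triples of vertices. If $P$ is not flag or has a Condorcet triangle, all answers are negative. So assume that $P$ is flag and has a majority selection $t$.

Delete dominated vertices for as long as possible. This preserves the homotopy type and the existence of a majority selection. We claim that a contractible component with at least two vertices always has a dominated vertex. This is clear if it has a pendant set. Otherwise it is a Helly graph by Theorem 3.6. Choose vertices $o,v$ at maximum distance $k$. The ball of radius $k-1$ about $o$ and the unit balls about the vertices of $N[v]$ intersect pairwise. A common vertex of these balls differs from $v$ and dominates it, which proves the claim. Thus all components are contractible exactly when the deletions leave no edges.

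For fixed $m$, finding an anonymous selection is a constraint problem with at most $|V|^m$ variables, one for each multiset of $m$ vertices with reversible support. Each variable ranges over its support. The binary constraints have the form
$$\{(a,b)\in[x]\times[y]\mid a\simeq b\}.$$
Extend $t$ in any way to a majority operation on $V$. This operation preserves all the supports and constraints. A binary constraint problem preserved by a majority operation is decided in polynomial time by enforcing strong 3-consistency (Jeavons et al. 1998). ∎

**Example 4.4.** Let $\pi$ be a permutation of $\{1,\dots,k\}$, where $k\ge2$. Take four disjoint cliques $\{1,\dots,k\}\times\{r\}$ for $r=0,1,2,3$, called *layers*. Join $(v,r)$ to $(v,r+1)$ for $r<3$, and join $(v,3)$ to $(\pi(v),0)$. Call these edges *rungs*. Add one vertex $o$ adjacent to all the others, and let $P_\pi$ be the clique complex of this graph, realized as a face-closed domain. It is flag and it is a cone.

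Every edge that avoids $o$ lies on an induced 4-cycle and is reversible. No edge at $o$ is reversible, because nothing forces an arc $(u,o)$. So the reversible cliques are the rungs and the nonempty subsets of layers.

An anonymous selection requires $m$ to be odd. Comparing a profile in one layer with its copy in the next shows that the selection acts on all layers by the same function $\phi$, and that $\phi$ commutes with $\pi$. Here $\phi$ chooses an element from each multiset of size $m$ in $\{1,\dots,k\}$. Such a $\phi$ exists exactly when each multiset contains an element fixed by its stabilizer in $\langle\pi\rangle$: choose that element for one multiset in each orbit, and transport the choice by $\pi$. A majority element is always fixed by the stabilizer, so we may take $\phi$ to choose it whenever there is one.

Conversely, for odd $m$, use such a $\phi$ on layers and majority voting on rungs. Admissibility is clear for two profiles in layers and for two profiles on rungs. Let $x$ lie in a layer, and let $y\simeq x$ lie on a rung with majority vertex $w$. Either $w$ belongs to the layer of $x$, or its only neighbor in that layer has a majority in $x$. In both cases the two outcomes are equal or adjacent.

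By Theorem 3.7, $P_\pi$ has an anonymous rule for $m\ge2$ agents exactly when $m$ is odd and is not a sum, with repetitions allowed, of lengths of nontrivial cycles of a single power of $\pi$. If $\pi$ is a $k$-cycle, these are the integers $m\geq 2$ coprime to $2k$. If $\pi$ is the product of disjoint cycles of lengths 3 and 5, the only such integer is $m=7$.

## 5 The Single-Crossing and Single-Peaked Subcomplexes

In this section, we compare two classical restrictions. Both prevent majority cycles among strict preferences, but they behave very differently under face-monotonicity.

A sequence $\succ_1,\dots,\succ_r$ of strict preferences is *single-crossing* if, for all alternatives $a,b$, the indices $j$ with $a\succ_jb$ form an interval, possibly empty.

**Proposition 5.1.** *The domain of all nonempty faces of a single-crossing sequence has an anonymous rule for every $m\ge2$.*

*Proof.* For a cut $U$, let $I_U$ be the set of indices $j$ such that $U$ is a cut of $\succ_j$. This set is an intersection of intervals, hence an interval. A set of cuts belongs to the domain exactly when their intervals have a common point, so the domain is flag.

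Let $f(x)$ be the first vertex of $[x]$ among those whose interval ends latest. Suppose that $x\simeq y$ and $f(x)=x_i$. The interval of $f(y)$ ends no earlier than that of $y_i$, which meets that of $x_i$. So the interval of $f(y)$ does not end before that of $f(x)$ begins. By symmetry, the two intervals meet. Thus $f$ is an anonymous vertex rule, and Proposition 2.4 applies. ∎

Now order the alternatives as $1<\cdots<n$. The single-peaked domain $P_{SP}$ consists of the weak preferences all of whose cuts are intervals. It is face-closed and flag, and two intervals are adjacent when one properly contains the other. Fang (2026) proved that it is contractible for $n\ge3$ and constructed anonymous rules for $n=3$. The following theorem settles the remaining cases. We abbreviate the interval $\{2,3,4\}$ as $234$, and likewise for other intervals.

**Theorem 5.2.** *Let $m\ge2$.*

1. *For $n=4$, the domain $P_{SP}$ has an anonymous rule if and only if $m$ is odd.*
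2. *For $n\ge5$, the domain $P_{SP}$ has no equitable rule, and hence no anonymous rule.*

*Proof.* Let $n=4$. The vertices $2,123,3,234$ form an induced 4-cycle, so Theorem 4.1 excludes even $m$. For odd $m$, majority voting is a local rule on this cycle. Start from the single vertex $23$ and attach the cycle as a pendant set. Then attach $12$, $34$, $1$, and $4$ in that order. Each is a pendant vertex when it is attached, with neighbors $\{2,123\}$, $\{3,234\}$, $\{12,123\}$, and $\{34,234\}$ respectively. Lemma 3.4 and Proposition 2.4 give an anonymous rule.

Let $n\ge5$, and suppose that an equitable rule exists. By Propositions 2.4, 2.8, and 3.2, there is a three-agent local rule $t$ that is majority voting on every reversible edge. The vertices $2,1234,34,2345$ form an induced 4-cycle, so its edges are reversible. The clique profile $x=(3,23,1234)$ satisfies
$$x\simeq(1234,\,2,\,2),\qquad x\simeq(34,\,1234,\,34),\qquad x\simeq(2345,\,2345,\,2).$$
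Hence $t(x)$ is equal or adjacent to each of $2$, $34$, and $2345$. These three requirements exclude $3$, $23$, and $1234$ respectively, which contradicts $t(x)\in[x]$. ∎

## Appendix A Proof of Theorem 3.6

Throughout this appendix, $G$ is a reduced graph, and $\rhd$, $\gg$, and $\rho$ are defined for $G$ as in Section 3.1. An arc $(w,u)$ is *undominated* if $N[w]\not\subseteq N[u]$. It *leaves* a set $X$ if $w\in X$ and $u\notin X$.

We first draw two consequences from the absence of pendant sets.

**Lemma A.1.** *Let $X$ be a nonempty proper subset of $V$.*

1. *Some undominated arc leaves $X$.*
2. *Some arc $(w,u)$ that leaves $X$ does not satisfy $u\rhd w$.*

*Proof.* Suppose that $N[w]\subseteq N[u]$ for every arc $(w,u)$ leaving $X$. Let $M$ be a component of the subgraph on $X$, and let $u\notin M$ have a neighbor in $M$. Then $u\notin X$. Whenever $u$ is adjacent to $w\in M$, it is adjacent to all neighbors of $w$ in $M$. Since $M$ is connected, $u$ is adjacent to all of $M$. Therefore $N[w]\subseteq N[u]$ for every $w\in M$. This holds for every such $u$, so $M$ is pendant, a contradiction. This proves part 1.

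For part 2, let $X$ be a minimal counterexample, so that $u\rhd w$ for all arcs $(w,u)$ leaving $X$. By part 1, choose such an arc and a neighbor $z$ of $w$ with $z\not\simeq u$. By (2.2), $w\rhd z$. Hence $z\in X$, since otherwise $z\rhd w$. The set $Z=X\setminus N[u]$ therefore contains $z$ and omits $w$.

Let $(z',p)$ be an arc leaving $Z$. If $p\notin X$, then $p\rhd z'$ by hypothesis. If $p\in X$, then $p$ is adjacent to $u$, so $u\rhd p$, and (2.2) again gives $p\rhd z'$. Thus $Z$ is a smaller counterexample. ∎

The next proposition uses contractibility through the fixed point property.

**Proposition A.2.** *If the clique complex of $G$ is contractible, then the relation $\gg$ is empty. Consequently, no undominated arc $(w,u)$ satisfies $u\rhd w$.*

*Proof.* For $v\in V$, put $U(v)=\{a\mid a\gg v\}$, and let $B$ be the set of vertices $v$ with $U(v)\neq\varnothing$. Suppose that $B\ne\varnothing$.

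We first show that $B=V$. Let $(v,c)$ be an arc leaving $B$, and choose $a\gg v$. If $a\not\simeq c$, then (2.2) gives $v\gg c$, contrary to $c\notin B$. So either $a=c$, or Lemma 3.1 applies to $a,v,c$. Since $a\gg c$ is impossible, we get $c\gg v$ in both cases. Part 2 of Lemma A.1 now shows that $B=V$.

Each $U(v)$ is a clique. Indeed, nonadjacent $a,c\in U(v)$ would give $v\gg c$ by (2.2), whereas $c\gg v$. Choose a vertex $p(v)$ in the top of $U(v)$.

We claim that $p$ preserves $\simeq$. Let $v,w$ be adjacent, and name them so that $v\gg w$ fails. Put $a=p(v)$ and $b=p(w)$. Then $a\simeq w$, since otherwise (2.2) would give $v\gg w$. Suppose that $a\not\simeq b$. Then $a\ne w$ and $(b,w)\to(w,a)$, so $w\gg a\gg v$. By transitivity on the clique $\{w,a,v\}$, we have $w\in U(v)$. This contradicts the choice of $a$ in the top of $U(v)$, and proves the claim.

Thus $p$ is a simplicial self-map of the clique complex. Since this complex is finite and contractible, the Lefschetz fixed point theorem gives a fixed point of $|p|$. The clique $\sigma$ whose open simplex contains that point satisfies $p(\sigma)=\sigma$. For $v$ in the top of $\sigma$, we then have $p(v)\in\sigma$ and $p(v)\gg v$, a contradiction. So $\gg$ is empty.

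Finally, if $u\rhd w$ and $z\in N[w]\setminus N[u]$, then (2.2) would give $w\gg z$. ∎

We now bring in the majority selection. A graph is *clique-Helly* if every family of pairwise intersecting maximal cliques has a common vertex.

**Proposition A.3.** *If the clique complex of $G$ is contractible and $G$ has a majority selection, then $G$ is clique-Helly.*

*Proof.* Let $t$ be the local rule obtained by composing the majority selection with $\rho$. For every undominated arc $(w,u)$,
$$t(w,w,u)=t(w,u,w)=t(u,w,w)=w. \tag{A.1}$$
Indeed, by Proposition A.2, either the edge $wu$ is reversible or $w\rhd u$. In the first case $t$ is majority voting on it. In the second case property 2 of Proposition 3.2 applies.

Let $\{a,b,c\}$ be a triangle, and suppose that the set
$$X=\{v\in V\mid v\simeq a,\ v\simeq b,\ v\not\simeq c\}$$
is nonempty. We claim that $t$ does not choose $c$ at any rearrangement of $(a,b,c)$.

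By Lemma A.1, some undominated arc $(w,u)$ leaves $X$. We may assume that $u\simeq c$. Otherwise, since $u\notin X$, we have $u\not\simeq a$ or $u\not\simeq b$, say the former. Then $u\in N[w]\setminus N[a]$, so $(w,a)$ is an undominated arc leaving $X$, and we use it instead. Now $(a,b,c)\simeq(w,w,u)$, and the same holds after any common rearrangement. By (A.1), the outcome is equal or adjacent to $w$, so it is not $c$. This proves the claim.

The remaining step is a standard argument about clique-Helly graphs (compare Prisner 1993). Suppose that $Q_1,\dots,Q_k$ is a minimal family of pairwise intersecting maximal cliques with no common vertex. Then $k\ge3$. For $i=1,2,3$, choose a vertex $v_i$ that lies in every $Q_j$ with $j\ne i$. Then $v_i\notin Q_i$, and $v_1,v_2,v_3$ form a triangle. By maximality, $Q_i$ contains a vertex $w_i\not\simeq v_i$. This vertex is equal or adjacent to the other two vertices of the triangle, since they lie in $Q_i$. The claim shows that $t(v_1,v_2,v_3)$ differs from all three entries, a contradiction. ∎

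Chalopin et al. (2020) proved that a finite connected clique-Helly graph with a simply connected clique complex is a Helly graph. A contractible complex is simply connected, so their theorem and Proposition A.3 complete the proof of Theorem 3.6. ∎
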